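# Nearly linear time per effective sample for preconditioned log-concave regression posteriors with piecewise monotone curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subsampling makes the events of a velocity jump sampler cheap, but it adds random velocity changes that slow the sampler down. We give a non-asymptotic analysis of this trade-off for posteriors on $\mathbb R^d$ whose potential is a sum of $n$ convex losses of linear predictors. The second derivative of each loss must have a bounded number of monotone pieces. This covers logistic, probit, Poisson, Huber, quantile and hinge regression, with arbitrary data. We construct control variates whose error is dominated pointwise by the curvature of the loss, and prove that this error costs only a logarithmic factor in the relaxation time of a velocity jump Langevin process. Given approximations to the posterior mean and covariance and a warm start, an effective sample then costs $\widetilde O(nd)$ expected operations. This is the cost of polylogarithmically many likelihood evaluations, with no dependence on a condition number or smoothness constant. After set-up, the cost falls to $\widetilde O(d^2)$ if each loss has nearly constant curvature over logarithmically many posterior standard deviations. For losses with a known bound on a known box, we compute the preconditioner and the warm start in $\widetilde O(nd^{5/2})$ expected operations.

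## 1. Introduction

The Zig-Zag process [5] and the Bouncy Particle Sampler [6] can use one observation per event and still preserve the posterior. The price is excess switching: noise in the gradient estimate turns directed motion into diffusion.

Agrawal, Bierkens and Roberts [1] measured this price for Zig-Zag as $n\to\infty$, with $d$ fixed and a smooth, asymptotically Gaussian posterior. In their limits, the slowdown is governed by the mean absolute value of the gradient estimator. An essentially independent sample costs $O(n)$ with plain subsampling and $O(1)$ with a good reference point, provided the thinning bounds have the order of the true rates. They also find that a fixed reference point can be harmful far from that point, and propose a position-dependent control variate.

They leave open non-asymptotic guarantees with growing $d$, tight thinning bounds and the design of better control variates. These questions matter because their limiting regime is one in which a Gaussian approximation is already accurate; see also [16]. We address all three for regression posteriors

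$$\pi(x)\propto e^{-U(x)},\qquad U(x)=\sum_{j=1}^n\varphi_j(u_j\cdot x),\qquad x\in\mathbb R^d, \tag{1.1}$$

where the $\varphi_j$ are convex and the $u_j$ are unit vectors. Responses, offsets and covariate lengths are absorbed into $\varphi_j$. A Gaussian or product Laplace prior contributes $d$ of the terms.

### 1.1. Contributions and summary of results

Suppose each $\varphi_j''$ has at most $k$ monotone pieces; kinks and linear constraints are allowed. For the losses named in the abstract, $k\le3$. Call an $O(d)$ computation with one term of (1.1) a *read*, so that one likelihood evaluation takes $n$ reads.

Theorem 4.1 shows that, after preconditioning and from a warm start, an effective sample takes

$$\widetilde O(d+kn_*)\ \le\ \widetilde O(kn)$$

expected reads. Here $n_*$ counts the terms whose curvature is not nearly constant over the posterior bulk. The count includes rejected thinning proposals, and its dependence on the accuracy is polylogarithmic. The data may be adversarial, nearly separable or misspecified, and $d$ may be comparable to $n$. Theorem 4.2 supplies the preconditioner, the warm start and the marginal likelihood for losses that are bounded on a known box.

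**Table 1.** Work per sample, in reads. The condition number $\kappa$ is defined as in the cited paper. The second and third rows need no warm start.

| Method | Requirements | Reads |
|---|---|---|
| Subsampled Zig-Zag [1] | fixed $d$, Gaussian limit, ideal thinning | $O(n)$; $O(1)$ with control variates |
| Finite-sum proximal samplers [7] | smooth, strongly log-concave | $\widetilde O(n+\kappa\sqrt{nd})$ |
| Gibbs sampler [3], with cached predictors | smooth, strongly log-concave | $\widetilde O(\kappa n)$ |
| General log-concave sampler [18] | preconditioned, warm | $\widetilde O(nd^2)$ |
| Theorem 4.1 | $k$ pieces, preconditioned, warm | $\widetilde O(d+kn_*)$ |

Preconditioning does not make $\kappa$ small (Example 5.1). Other recent results on subsampling [27], high-accuracy sampling [8] and potentials of the form (1.1) [9] also depend on smoothness constants. We know of no earlier bound for (1.1), even for logistic regression with arbitrary data, that removes both these constants and all polynomial factors of $d$ from the number of passes per effective sample.

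The proof rests on two observations.

1. Split each loss into intervals of monotone curvature, and put the reference point of each interval at its flatter end. The subsampling error is then dominated by the Hessian. Bochner's identity contains a Hessian term, usually discarded, that pays for the resulting excess switching (Theorem 3.1).
2. For preconditioned convex losses, the mean absolute deviations of the individual scores sum to $O(d)$, whatever the data (Proposition 3.3). This controls the thinning bounds.

Several other ingredients are borrowed. The dynamics is a version of the velocity jump Langevin process [25, 14]. Combining an approximate force with corrective bounces also appears in [29], and randomising the velocity along the bounce direction in [24]. We use the hypocoercivity method of [11]; see [2, 22, 26] for hypocoercive estimates for velocity jump samplers. Lazy checking of distant hyperplanes was introduced for the ball walk in polytopes by Mangoubi and Vishnoi [23]. See [15] for later work on polytopes and [19] for reflected dynamics in convex bodies. The Girsanov comparison follows [10], and the annealing scheme follows [20].

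Section 2 describes the sampler. Sections 3 and 4 state the results on mixing and cost. Section 5 gives examples and Section 6 discusses limitations. Proofs are in the appendices.

## 2. Velocity jump sampling for Bayesian regression

### 2.1. Notation and assumptions

We write $z_j=u_j\cdot x$ and $s_j=u_j\cdot v$. The letters $c,C$ denote positive universal constants, and $\mathrm{TV}$ is the supremum of differences in probability. The losses $\varphi_j:\mathbb R\to(-\infty,\infty]$ are convex and $0<\int e^{-U}<\infty$. In particular $n\ge d$.

**Assumption 2.1 (Piecewise monotone curvature).** For each $j$, at most $k-1$ given points split $\mathbb R$ into open intervals. On each interval, $\varphi_j$ is either identically $+\infty$ or is $C^2$ with monotone second derivative.

The assumption is preserved by affine changes of $x$ and by positive scaling of the losses. We count real arithmetic operations. Elementary functions and scalar uniform or Gaussian draws have unit cost. So do evaluations of $\varphi_j$, of one-sided limits of $\varphi_j'$ and $\varphi_j''$, and of the generalised inverse of $\varphi_j'$.

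**Definition 2.1.** A log-concave law is *nearly isotropic* if its mean has norm at most $1/10$ and its covariance is within $1/10$ of $I$ in operator norm. We call $\pi$ *rounded* if it is within total variation $1/30$ of such a law. A law is *warm* for $\pi$ if it is at most $3\pi$.

Thus $\pi$ is rounded after whitening with constant-accuracy estimates of its mean and covariance.

**Definition 2.2.** A sequence $(X_1,\dots,X_N)$ is an *$\varepsilon$-effective sample* from $\pi$ if it can be coupled to agree, with probability at least $1-\varepsilon$, with a sequence $(Y_1,\dots,Y_N)$ such that every $Y_i\sim\pi$ and

$$\big|\operatorname{Corr}\big(f(Y_1,\dots,Y_i),\,f'(Y_{i+l},\dots,Y_N)\big)\big|\le\varepsilon^l$$

for all $i,l\ge1$ and all square-integrable $f,f'$.

For every $f\in L^2(\pi)$, the average of the $f(Y_i)$ is then unbiased, with variance at most $\frac{1+\varepsilon}{1-\varepsilon}\operatorname{Var}_\pi(f)/N$.

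### 2.2. The process

Suppose the gradient is split as

$$\nabla U(x)=g(x)+\sum_j r_j(x)u_j. \tag{2.1}$$

The control variate $g$ acts as a force, and the residuals $r_j$ act through jumps. Let $\nu=N(0,I)$. Let $\Pi$ integrate $v$ against $\nu$, and let $\Pi_j$ integrate only the component $s_j$. The generator is

$$\begin{aligned}Lf={}&v\cdot\nabla_xf-(g+v)\cdot\nabla_vf+\Delta_vf+(\Pi f-f)\\&+\sum_j(r_js_j)_+\{f(x,v-2s_ju_j)-f(x,v)\}+\sum_j|r_j|(\Pi_jf-f).\end{aligned}\tag{2.2}$$

Apart from the full refreshment at rate one, each jump involves one term of (1.1).

### 2.3. Subsampling with local control variates

Let $\pi$ be rounded, $N\ge1$ and $\varepsilon\le1/10$. Put

$$\Lambda=\log(nkN/\varepsilon),\quad R=a_2\Lambda,\quad M=Re^{a_1\Lambda},\quad h=e^{-a_3\Lambda},\quad T_0=a_0R\Lambda,$$

where $a_0,\dots,a_3$ are universal constants chosen in Appendix C. The notation $\widetilde O$ hides powers of $\Lambda$. Append $d$ zero losses in the coordinate directions, which at most doubles $n$.

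By Lemma B.1, every loss is finite near $0$. Set

$$c_j=\varphi_j'(0+),\qquad \ell=\sum_jc_ju_j.$$

On the intersection of $(-R,R)$ with the interior of the domain of $\varphi_j$, let $\psi_j(z)=\varphi_j'(z+)-c_j$. Set $\psi_j=+\infty$ to the right of this interval and $\psi_j=-\infty$ to its left. Let $\psi_j^M$ be $\psi_j$ clipped to $[-M,M]$, and define

$$U^M(x)=\ell\cdot x+\sum_j\int_0^{z_j}\psi_j^M(z)\,dz,\qquad \pi^M\propto e^{-U^M}. \tag{2.3}$$

Lemma B.2 shows that $\pi^M$ is very close to $\pi$.

Call term $j$ *soft* if $\varphi_j$ is finite and $C^2$ on $(-R,R)$, with $\sup\varphi_j''\le2\inf\varphi_j''$ there. Otherwise call it *stiff*. Let $n_*$ be the number of stiff terms. For each term we choose *breakpoints*, which split $\mathbb R$ into *cells*, and a function $F_j$ that is constant on cells.

- A soft term has breakpoints $\pm R$, and $F_j=0$ between them.
- For a stiff term, let $I_j=\{|\psi_j|<M\}$. The breakpoints are the ends of $I_j$, the points of Assumption 2.1 in $I_j$, and the points where $\psi_j$ crosses the levels $\pm2^i$ with $1\le2^i<M$. On a bounded cell, $F_j$ is the limit of $\psi_j$ at the end where $\varphi_j''$ is smaller.

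On the two unbounded cells, $F_j=\pm M$. Each term has at most $K=k+2\log_2M+3$ breakpoints.

Let $r_j=\psi_j^M-F_j$, and let $b_j(z)$ be the supremum of $|r_j|$ on the cell containing $z$. Bounded cells have length at most $2R$, so integrating $\varphi_j''$ from the reference point gives

$$|r_j(z)|\le2R\,\varphi_j''(z)\ \text{ on bounded cells},\qquad r_j=0\ \text{ on unbounded cells}. \tag{2.4}$$

For soft terms this uses the fact that no clipping occurs in $(-R,R)$; see Lemma B.2. For stiff terms the dyadic levels also give

$$b_j(z)\le2+|\psi_j^M(z)|. \tag{2.5}$$

### 2.4. The algorithm

**Algorithm 1.** Start from $X_0$ and an independent $V_0\sim\nu$. Store a cell for each term, which for soft terms is always $(-R,R)$. Let $F_j^\circ$ and $b_j^\circ$ be the values of $F_j$ and $b_j$ on the stored cell, and maintain $g^\circ=\ell+\sum_jF_j^\circ u_j$. Between events, evolve

$$dX_t=V_t\,dt,\qquad dV_t=-(g^\circ+V_t)\,dt+\sqrt2\,dW_t.$$

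There are four kinds of event.

1. At rate $1$, redraw $V$ from $\nu$.
2. At rate $Rb_j^\circ$, read term $j$. Reverse $s_j$ with probability $\min\{1,(r_j(z_j)s_j)_+/(Rb_j^\circ)\}$.
3. At rate $b_j^\circ$, read term $j$. Redraw $s_j$ from $N(0,1)$ with probability $\min\{1,|r_j(z_j)|/b_j^\circ\}$.
4. *Inspect* each stiff term at time $0$ and then as scheduled. Compute $z_j$ and update the stored cell. Let $\Delta_j$ be the smaller of $1$ and the distance from $z_j$ to a breakpoint. Schedule the next inspection after time $h\max\{1,\lfloor\Delta_j/(2Rh)\rfloor\}$.

Output the positions at times $T_0,2T_0,\dots,NT_0$.

The force is constant between events, so the transition is Gaussian and can be drawn exactly in $O(d)$ operations. The soft terms share one Poisson clock and a fixed sampling table. The other clocks are held in a priority queue. Each event therefore costs $O(d+\Lambda)$ operations. Grid times at which no inspection is scheduled cost nothing.

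## 3. The effect of subsampling on mixing

The first result applies to any splitting (2.1). Recall that $C_\pi$ is a Poincaré constant for $\pi$ if $\operatorname{Var}_\pi f\le C_\pi\int|\nabla f|^2d\pi$ for all smooth $f$.

**Theorem 3.1.** *Let $U$ be smooth and convex, and let $\pi\propto e^{-U}$ have Poincaré constant $C_\pi\ge1$. Suppose (2.1) holds with $g$ and the $r_j$ bounded and Lipschitz, and that*

$$\sum_j|r_j(x)|\,u_ju_j^{\mathsf T}\preceq\varrho\,\nabla^2U(x)\qquad\text{for all }x. \tag{3.1}$$

*Then the semigroup $(P_t)$ of (2.2) preserves $\mu=\pi\otimes\nu$. For every $f\in L^2(\mu)$ with mean zero,*

$$\|P_tf\|\le2\exp\Big(-\frac{t}{100(C_\pi+\varrho)}\Big)\|f\|.$$

*Proof.* See Appendix A.

**Remark 3.2.** The matrix on the left of (3.1) plays the role of the damping factor in [1]. The theorem allows it to be arbitrarily large wherever the posterior is strongly curved. The bounds on $g$ and $r_j$ do not enter the rate. By (2.4), our control variates give $\varrho=2R$.

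The next result bounds the total size of the centred scores.

**Proposition 3.3.** *Suppose the losses in (1.1) are convex and Lipschitz, and that $\mathbb E_\pi(z_j)_+\ge m$ and $\mathbb E_\pi(z_j)_-\ge m$ for all $j$, where $m>0$. Then*

$$\sum_{j=1}^n\mathbb E_\pi\big|\varphi_j'(z_j)-\varphi_j'(0+)\big|\le d/m.$$

*Proof.* See Appendix B.

For a rounded posterior one can take $m=1/160$. Together with (2.5), this shows that steep losses create few proposals on average.

## 4. Computational cost

### 4.1. Cost per effective sample

**Theorem 4.1.** *Suppose Assumption 2.1 holds, $\pi$ is rounded and the law of $X_0$ is warm. Let $N\ge1$ and $\varepsilon\le1/10$. Then Algorithm 1, with a suitable cap on the number of events, returns an $\varepsilon$-effective sample of size $N$. It takes $O(n(d+k+\Lambda))$ operations to set up, and its expected number of events is at most*

$$C\,N\,(d+kn_*)\,\Lambda^5.$$

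*In particular, each effective sample costs $\widetilde O(knd)$ expected operations. If $n_*=0$, each costs $\widetilde O(d^2)$ after set-up.*

*Proof.* See Appendix C.

### 4.2. Cost of initialisation

**Theorem 4.2.** *Suppose Assumption 2.1 holds, $U=+\infty$ outside a known box, and the oscillation of $U$ on the box is at most a known $G\ge2$. The $d$ box constraints count among the $n$ terms. Let $\varepsilon\le1/10$, and let $\widetilde O$ hide powers of $\log(nkG/\varepsilon)$.*

*(i) In $\widetilde O(knd^{5/2})$ expected operations one can compute an affine map and a point. Their joint law is within total variation $\varepsilon$ of that of a pair $(A,X_0)$, where $A$ makes $\pi$ nearly isotropic and $X_0\sim\pi$ is independent of $A$.*

*(ii) In $\widetilde O(knd^{5/2}+knd^2\varepsilon^{-2})$ expected operations one can estimate $\int e^{-U}$ to relative error $\varepsilon$, with probability at least $3/4$.*

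*Proof.* See Appendix D.

For losses of polynomial growth, $G$ is polynomial in $n$, the diameter of the box and the magnitude of the data. The last two then affect the total cost only through logarithms.

## 5. Examples

**Example 5.1 (Separable logistic regression).** The logistic loss has $k=2$. Take a standard Gaussian prior and one positive response at each covariate $ae_i$, so that

$$U(x)=\sum_{i=1}^d\big\{x_i^2/2+\log(1+e^{-ax_i})\big\}.$$

The Hessian ranges from $I$ to $(1+a^2/4)I$. No linear change of variables can bring the condition number below $1+a^2/4$. As $a\to\infty$, the posterior tends to a product of half-normal laws. The bound of Theorem 4.1 is $\widetilde O(nd)$ uniformly in $a$, and it is the same for every other design and choice of responses.

**Example 5.2 (Superefficiency in growing dimension).** Consider logistic or log-linear Poisson regression with a Gaussian prior. Let $\sigma_j$ be the length of the $j$th covariate in rounded coordinates. By Lemma B.1, it is comparable to the posterior standard deviation of the $j$th linear predictor. In both models $|(\log\varphi_j'')'|\le\sigma_j$, so term $j$ is soft if $\sigma_j\le1/(3R)$. The prior terms are always soft.

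If $\max_j\sigma_j=O(\sqrt{d/n})$, it follows that $n_*=0$ once $n$ exceeds a constant multiple of $d\Lambda^2$. An effective sample then costs $\widetilde O(d^2)$ operations after set-up. Up to logarithms, this is the cost of one draw from a Gaussian approximation with a dense Cholesky factor.

**Example 5.3 (Losses with kinks).** Quantile, hinge and Laplace losses have $k=2$. The Laplace model is treated in [1, Section 5.1] but falls outside the smoothness assumption there. For these losses $r_j=0$. Only observations whose kink lies in $(-R,R)$ are read after set-up.

## 6. Discussion

For the models considered here, suitable control variates remove the loss of mixing caused by subsampling, up to logarithms. This holds for all $n$ and $d$, without a Gaussian limit.

The result has several restrictions. The sampler is not Zig-Zag: it uses a force, reflections along covariate directions and Brownian noise. Its implementation has an error $\varepsilon$, paid for polylogarithmically. Its outputs are nearly independent in the sense of maximal correlation, which is weaker than joint independence in total variation. The initialisation cost is not nearly linear, and we have not optimised logarithms or analysed rounding errors.

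We do not know whether Assumption 2.1 can be dropped for general convex losses. Non-convex losses, including the Cauchy model of [1], also remain open, since the proof uses the sign of the Hessian.

## Appendix A. Proof of Theorem 3.1

### A.1. Invariance and dissipation

Write $L=L_0+S$, where $S=(\Pi-I)+\sum_j|r_j|(\Pi_j-I)$. The process generated by $L_0$ has Lipschitz drift and locally bounded jump rates. It does not explode, because $g$ is bounded and reflections preserve $|v|$. Its martingale problem is therefore well posed.

For $f\in C_c^\infty$, integration by parts and the reflection invariance of $\nu$ give

$$\int L_0f\,d\mu=\int f\,v\cdot\Big(\nabla U-g-\sum_jr_ju_j\Big)d\mu=0.$$

By Echeverría's criterion [12, Theorem 4.9.17], $\mu$ is invariant for $L_0$. The operator $S$ is a bounded jump generator and is self-adjoint on $L^2(\mu)$. The bounded perturbation series shows that $P_t$ preserves $\mu$ and has $L^2$ generator $L_0+S$.

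Write $f^\perp=f-\Pi f$ and

$$D_1(f)=\sum_j\int|r_j|(f-\Pi_jf)^2d\mu,\qquad D(f)=\|f^\perp\|^2+D_1(f).$$

Since $L_0^*$ generates a contraction semigroup,

$$\langle L^*f,f\rangle\le-D(f),\qquad f\in\operatorname{Dom}(L^*). \tag{A.1}$$

### A.2. The curvature estimate

Let $\mathcal A=\Delta-\nabla U\cdot\nabla$. It is essentially self-adjoint on $C_c^\infty\subset L^2(\pi)$, and for $w\in C_c^\infty$ it satisfies Bochner's identity [4, Chapter 3]:

$$\|\mathcal Aw\|^2=\int\|\nabla^2w\|_F^2\,d\pi+\int\nabla w^{\mathsf T}\nabla^2U\,\nabla w\,d\pi. \tag{A.2}$$

**Lemma A.1.** *For $f\in\operatorname{Dom}(L^*)$ and $w\in\operatorname{Dom}(\mathcal A)$,*

$$|\langle L^*f,v\cdot\nabla w\rangle-\langle f,\mathcal Aw\rangle|\le\|f^\perp\|\big(\sqrt2\|\mathcal Aw\|+2\|\nabla w\|\big)+\sqrt{10\varrho D_1(f)}\,\|\mathcal Aw\|.$$

*Proof.* By density we may take $w\in C_c^\infty$. Then $v\cdot\nabla w\in\operatorname{Dom}(L)$ by Dynkin's formula. Using $2s(rs)_+=rs^2+|r|s|s|$ and (2.1), we find

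$$L(v\cdot\nabla w)=\mathcal Aw+(v^{\mathsf T}\nabla^2w\,v-\Delta w)-2v\cdot\nabla w-\sum_j(u_j\cdot\nabla w)\,e_j,$$

where $e_j=r_j(s_j^2-1)+|r_j|(s_j|s_j|+s_j)$.

The second and third terms are annihilated by $\Pi$. Their norms are at most $\sqrt2\|\mathcal Aw\|$, by (A.2), and $2\|\nabla w\|$. Also $\Pi_je_j=0$ and

$$\Pi_je_j^2=\big(6+4\sqrt{2/\pi}\big)r_j^2\le10r_j^2,$$

where $\pi$ in this display is the numerical constant. By Cauchy–Schwarz, the inner product of $f$ with the final sum is at most

$$\sqrt{10D_1(f)}\,\Big(\sum_j\int|r_j|(u_j\cdot\nabla w)^2d\pi\Big)^{1/2}$$

in absolute value. By (3.1) and (A.2), the last factor is at most $\sqrt\varrho\,\|\mathcal Aw\|$. ∎

### A.3. Decay

For mean-zero $f\in\operatorname{Dom}(L^*)$, set $w=(C_\pi^{-1}-\mathcal A)^{-1}\Pi f$ and $Bf=v\cdot\nabla w$. The spectral theorem and the Poincaré inequality give

$$\|\mathcal Aw\|\le\|\Pi f\|,\qquad\|\nabla w\|\le\tfrac12\sqrt{C_\pi}\,\|\Pi f\|,\qquad\langle f,\mathcal Aw\rangle\le-\tfrac12\|\Pi f\|^2.$$

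Since $(\sqrt2+\sqrt{C_\pi})^2\le6C_\pi$, Lemma A.1 yields

$$\begin{aligned}\langle L^*f,Bf\rangle&\le-\tfrac12\|\Pi f\|^2+\sqrt{(6C_\pi+10\varrho)D(f)}\,\|\Pi f\|\\&\le-\tfrac14\|\Pi f\|^2+(6C_\pi+10\varrho)D(f).\end{aligned}\tag{A.3}$$

The function $q=B^*f$ depends only on $x$. It is the solution in $H^1(\pi)$ of

$$C_\pi^{-1}\langle q,y\rangle+\langle\nabla q,\nabla y\rangle=\langle f,v\cdot\nabla y\rangle\qquad\text{for all }y\in H^1(\pi).$$

Taking $y=q$ gives $\|\nabla q\|\le\|f^\perp\|$. Since $Ly=v\cdot\nabla y$ for $y\in C_c^\infty(\mathbb R^d)$, density gives

$$\langle L^*f,B^*f\rangle=\langle f,v\cdot\nabla q\rangle\le\|f^\perp\|^2\le D(f). \tag{A.4}$$

Put $\tau=7C_\pi+10\varrho$ and $H(f)=\tau\|f\|^2+\langle f,Bf\rangle$. We have

$$|\langle f,Bf\rangle|\le\tfrac12\sqrt{C_\pi}\,\|f^\perp\|\,\|\Pi f\|\le\tfrac{\tau}{28}\|f\|^2.$$

For $f_t=P_t^*f$, equations (A.1), (A.3) and (A.4) give

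$$\frac d{dt}H(f_t)\le-\tau D(f_t)-\tfrac14\|\Pi f_t\|^2\le-\tfrac14\|f_t\|^2\le-\frac{H(f_t)}{5\tau}.$$

Hence $\|f_t\|\le2e^{-t/(10\tau)}\|f\|$. The theorem follows by density and duality, since $10\tau\le100(C_\pi+\varrho)$. ∎

## Appendix B. Mean absolute deviations and truncation

### B.1. Proof of Proposition 3.3

Integration by parts gives

$$\sum_j\operatorname{Cov}_\pi\big(z_j,\varphi_j'(z_j)\big)=\mathbb E_\pi\big[(x-\mathbb E_\pi x)\cdot\nabla U\big]=d.$$

Fix $j$, let $\psi=\varphi_j'-\varphi_j'(0+)$, and let $z,z'$ be independent copies of $z_j$. The function $\psi$ is nondecreasing, nonnegative on $(0,\infty)$ and nonpositive on $(-\infty,0)$. Therefore

$$\begin{aligned}\operatorname{Cov}(z,\psi(z))&=\tfrac12\mathbb E\big[(z-z')(\psi(z)-\psi(z'))\big]\\&\ge\mathbb E\big[(|z|+|z'|)(|\psi(z)|+|\psi(z')|);\ z>0>z'\big]\\&\ge\mathbb Ez_-\,\mathbb E\psi(z)_++\mathbb Ez_+\,\mathbb E\psi(z)_-\ \ge\ m\,\mathbb E|\psi(z)|.\end{aligned}$$

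Sum over $j$. ∎

### B.2. Technical lemmas

We use three standard facts about a log-concave law on $\mathbb R$ [21, Section 5]. Each side of its mean has mass at least $1/e$. Its density is at most the reciprocal of its standard deviation. If $[-5,5]$ has mass at least $7/8$, its tails are bounded by $Ce^{-c|z|}$. We also use Klartag's theorem [17]: a log-concave law on $\mathbb R^d$ has Poincaré constant at most $C\log(2d)\|\mathrm{Cov}\|_{\rm op}$.

**Lemma B.1.** *Let $\omega$ be log-concave and within total variation $1/30$ of a rounded law. For every unit vector $u$, the variable $z=u\cdot x$ has density at most $C$ under $\omega$, and*

$$\omega(z\ge1/20)\ge1/8,\qquad\mathbb E_\omega\cosh(cz)\le C.$$

*Moreover, $\omega$ has Poincaré constant at most $C\log(2d)$.*

*Proof.* Under a nearly isotropic law, $z$ has density at most $1.06$. Hence $\mathbb P(z\ge1/20)\ge1/e-1.06\cdot0.15>0.2$. Also $\mathbb P(|z|\ge5)\le1.11/25$. Passing to $\omega$ changes each probability by at most $1/15$, so the first stays above $1/8$ and the second below $1/8$. The first bound, applied to $\pm u$, bounds the variance below and hence the density above. The second gives exponential tails. The covariance is then bounded, and Klartag's theorem applies. ∎

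**Lemma B.2.** *Let $\pi$ be rounded, $R\ge C_0\log(2n)$ and $M\ge C_0dR$, with $C_0$ a large universal constant. Then*

$$\mathrm{TV}(\pi,\pi^M)\le C\Big(ne^{-cR}+\frac{d^2R}{M}\Big),\qquad|\ell|\le Cd,\qquad\sum_{j\text{ soft}}\ \sup_{|z|<R}|\psi_j(z)|\le CdR<M.$$

*Proof.* The appended coordinate terms give $U^{M'}(x)\ge\ell\cdot x+M'\sum_i(|x_i|-R)_+$. Thus $\pi^{M'}$ is well defined whenever $M'>|\ell|$. As $M'\uparrow\infty$, dominated convergence shows that $\pi^{M'}$ tends in total variation to $\pi$ conditioned on $\{\max_j|z_j|<R\}$. By Lemma B.1, this limit is within $Cne^{-cR}\le1/60$ of $\pi$.

For all large $M'\ge M$, Lemma B.1 and Proposition 3.3 therefore apply to $\pi^{M'}$ and give

$$\sum_j\mathbb E_{\pi^{M'}}|\psi_j^{M'}(z_j)|\le160d. \tag{B.1}$$

Since $\nabla U^{M'}$ has mean zero under $\pi^{M'}$, it follows that $|\ell|\le160d$.

For a soft term, let $m_j=\inf_{(-R,R)}\varphi_j''$. For large $M'$, its contribution to (B.1) is at least $m_j/80$. On the other hand, $\sup_{|z|<R}|\psi_j|\le2Rm_j$. This proves the last assertion.

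Let $\mathcal K=\{x:|\psi_j(z_j)|<M\text{ for all }j\}$. By (B.1), $\pi^{M'}(\mathcal K^c)\le160d/M$. Also $|\psi_j(z)|\ge M$ implies $|z|\ge1/20$, since otherwise monotonicity would make term $j$ contribute at least $M/8$ to (B.1).

To bound $\pi^M(\mathcal K^c)$, put $J(x)=\sum_jz_j\psi_j^M(z_j)$. Every summand is nonnegative, and $J\ge M/20$ on $\mathcal K^c$. The coordinate terms give $|x|\le dR+J(x)/M$. Integration by parts under $\pi^M$ yields

$$d=\mathbb E[x\cdot\nabla U^M]=\mathbb E[\ell\cdot x]+\mathbb EJ\ge\mathbb EJ-|\ell|\big(dR+\mathbb EJ/M\big).$$

Since $|\ell|\le M/2$, we get $\mathbb EJ\le Cd^2R$, and so $\pi^M(\mathcal K^c)\le Cd^2R/M$.

Finally, $U^M=U^{M'}$ on $\mathcal K$, so the two laws conditioned on $\mathcal K$ coincide. Hence $\mathrm{TV}(\pi^M,\pi^{M'})\le Cd^2R/M$. Let $M'\to\infty$. ∎

## Appendix C. Accuracy and cost of Algorithm 1

We first prove a statement about the algorithm without a cap.

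**Proposition C.1.** *Under the hypotheses of Theorem 4.1, Algorithm 1 can be coupled with a sequence $(Y_i)$ as in Definition 2.2 so that the following holds. There is an event $E$ of probability at least $1-\varepsilon^2$ on which the output equals $(Y_i)$, and*

$$\mathbb E[\text{number of events};\,E]\le\bar N:=CN(d+kn_*)\Lambda^5.$$

Let $T=NT_0$. Call a quantity *negligible* if, for any prescribed constant $a$, it is at most $e^{-a\Lambda}$ once $a_0,a_1,a_2,a_3$ are chosen large enough, in that order. Multiplication by fixed powers of $n$, $k$, $N$ or $1/\varepsilon$ preserves negligibility. By Lemma B.2, $\mathrm{TV}(\pi,\pi^M)$ is negligible.

### C.1. A smooth reference process

Convolve $\psi_j^M$, $F_j$ and $r_j$ with a smooth probability density supported in $[-\delta,\delta]$, where $\delta\le h$. Denote the results by hats. Define $\hat U$ and $\hat\pi$ as in (2.3), and put $\hat g=\ell+\sum_j\hat F_j(z_j)u_j$.

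The width $\delta$ is used only in the analysis, and $o(1)$ refers to $\delta\to0$ with everything else fixed. In this limit $\hat r_j-r_j$ and $\hat\psi_j^M-\psi_j^M$ tend to zero in $L^1(\mathbb R)$. Thus $\hat U\to U^M$ uniformly and $\mathrm{TV}(\hat\pi,\pi^M)=o(1)$. We take $\delta$ small enough that all $o(1)$ terms below are negligible.

The distributional derivative of $\psi_j^M$ is a nonnegative measure, equal to $\varphi_j''\,dz$ on bounded cells. Convolving (2.4) therefore gives $|\hat r_j|\le2R(\hat\psi_j^M)'$. Hence (3.1) holds for $\hat U$ with $\varrho=2R$.

The *reference process* is (2.2) with coefficients $\hat g$ and $\hat r_j$. It preserves $\hat\mu=\hat\pi\otimes\nu$. By Theorem 3.1 and Lemma B.1, its semigroup at time $T_0$ has norm

$$\rho\le2e^{-ca_0\Lambda} \tag{C.1}$$

on mean-zero functions. This is negligible.

The minimum of $\operatorname{Law}(X_0)$ and $3\hat\pi$ has mass at least $1-3\,\mathrm{TV}(\pi,\hat\pi)$. After a negligible change of the initial law, we may therefore assume that it is at most $4\hat\pi$. The law of the reference process is then at most $4\hat\mu$ at all times.

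### C.2. Technical lemmas

In this subsection, $\mathbb P$ refers to the reference process. Let $\mathcal G$ be the event that $|u_j\cdot X_t|\le R-1$ and $|u_j\cdot V_t|\le R$ for all $j$ and all $t\le T$.

**Lemma C.2.** $\mathbb P(\mathcal G^c)\le Cn^2MTe^{-cR}$.

*Proof.* For smooth $f\ge0$ with $f,Lf\in L^1(\hat\mu)$, Dynkin's formula, localisation and optional stopping give

$$y\,\mathbb P\Big(\sup_{t\le T}f(X_t,V_t)>y\Big)\le4\big(\hat\mu(f)+T\hat\mu(|Lf|)\big).$$

For $f=\cosh(cz_j)$, both integrals are at most $C$, by Lemma B.1. For $f=\cosh(s_j)$, we have $\hat\mu(f)\le C$ and $\hat\mu(|Lf|)\le CnM$. The latter follows from Cauchy–Schwarz, because $|\hat g|\le2nM$, $|\hat r_i|\le2M$, and each reflection or redraw preserves $\nu$. Take a union bound over $j$. ∎

Apply the inspection rule of Algorithm 1 along the reference path. This defines stored cells and adapted processes $g^\circ$ and $b_j^\circ$.

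**Lemma C.3.** *On $\mathcal G$, the stored cell of term $j$ is the cell that contained $z_j$ at the most recent multiple of $h$. Moreover,*

$$\mathbb E[\text{number of inspections};\,\mathcal G]\le Cn_*KRT\log(1/h).$$

*Proof.* The first claim is immediate for soft terms. For a stiff term, consider an inspection that finds distance $\Delta$ and schedules a gap of $m$ grid steps. If $m=1$, the first claim is again immediate. If $m>1$, then $z_j$ moves by at most $Rmh\le\Delta/2$ during the gap and stays in its cell.

Give each grid time the weight $\min\{1,6Rh/\Delta_j\}$, with $\Delta_j$ evaluated at that time. If $\Delta<2Rh$, the inspection time itself has weight one. Otherwise $m\ge\Delta/(4Rh)$, and $\Delta_j\le3\Delta/2$ at all $m$ grid times of the gap. Each of them then has weight at least $1/m$.

The number of inspections of term $j$ is thus at most one plus the total weight in $[0,T]$. Since $z_j$ has density at most $C$, the expected weight of a grid time is at most

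$$6Rh+CK\int_0^1\min\{1,6Rh/y\}\,dy\le CKRh\log(1/h).$$

There are at most $T/h+1$ grid times. ∎

Realise the reference process using a Brownian motion and independent Poisson random measures. Use one measure for refreshments and two for each term, with Gaussian marks for the redraws. An atom at time $t$ and level $y>0$ causes a jump if $y$ is below the corresponding rate.

Algorithm 1 has the same representation, with force $g^\circ$ and rates

$$\min\{(r_js_j)_+,Rb_j^\circ\},\qquad\min\{|r_j|,b_j^\circ\}. \tag{C.2}$$

Its proposals are the atoms below $Rb_j^\circ$ and $b_j^\circ$, respectively.

**Lemma C.4.** *The joint laws of the path and the Poisson measures on $[0,T]$, for the reference process and for Algorithm 1, are at negligible total variation distance.*

*Proof.* Let $\mathcal N_t$ be the union of $\mathcal G^c$ and the event that some $u_j\cdot X_t$ is within $2Rh$ of a breakpoint of term $j$. Then

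$$p:=\sup_{t\le T}\mathbb P(\mathcal N_t)\le Cn^2MTe^{-cR}+CnKRh.$$

Outside $\mathcal N_t$, all stored cells at time $t$ are correct, by Lemma C.3. Hence $g^\circ_t=\hat g(X_t)$, and each minimum in (C.2) equals its first argument. In all cases $|g^\circ_t-\hat g(X_t)|\le2nM$.

By Girsanov's theorem there is a measure $\mathbb Q$ under which

$$W'_t=W_t+2^{-1/2}\int_0^t\big(g^\circ_s-\hat g(X_s)\big)\,ds$$

is a Brownian motion. The density process is a continuous martingale starting at one. The initial law and the compensators of the Poisson measures are therefore unchanged. Furthermore,

$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\tfrac14\,\mathbb E\int_0^T|g^\circ_t-\hat g(X_t)|^2dt\le n^2M^2Tp.$$

Let $\mathcal D$ be the event that some atom in $[0,T]$ is treated differently by the reference rates and by (C.2). Its $\mathbb P$-probability is at most the expected integral of the absolute differences between the rates. For term $j$, these differences sum to at most $(1+|s_j|)|r_j-\hat r_j|$ outside $\mathcal N_t$, and always to at most $CM(1+|s_j|)$. The density bound and Cauchy–Schwarz give

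$$\mathbb P(\mathcal D)\le CnMT\sqrt p+o(1).$$

Outside $\mathcal D$, the path is exactly the one that Algorithm 1 produces from the initial state, $W'$ and the Poisson measures. Under $\mathbb Q$ these inputs have the correct law. By Pinsker's inequality, the required distance is at most

$$\mathrm{TV}(\mathbb P,\mathbb Q)+\mathbb Q(\mathcal D)\le2\,\mathrm{TV}(\mathbb P,\mathbb Q)+\mathbb P(\mathcal D)\le CnMT\sqrt p+o(1).$$

Once $a_0$ and $a_1$ are fixed, $nMT$ is at most a polynomial in $R$ times a fixed power of $e^\Lambda$. A large $a_2$ makes the contribution of the first term of $p$ negligible. A large $a_3$ then does the same for the second. ∎

### C.3. Proof of Proposition C.1

*Accuracy.* By (C.1), the law of the reference process at time $T_0$ is within total variation $\rho$ of $\hat\mu$. Its values at times $T_0,\dots,NT_0$ can therefore be coupled with those of the stationary process, with failure probability at most $\rho$. By the Markov property, the past and future of the stationary sequence at lag $l$ have maximal correlation at most $\rho^l\le\varepsilon^l$.

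Apply to each stationary position, independently, the kernel of a maximal coupling of $\hat\pi$ with $\pi$. Call the results $Y_i$. Each has law $\pi$, and conditional independence shows that the maximal correlations do not increase. Some position is changed with probability at most $N\,\mathrm{TV}(\pi,\hat\pi)$.

Let $E$ be the event that $\mathcal G$ holds and all the couplings succeed, including that of Lemma C.4 and that of the initial laws. Then $E^c$ has negligible probability, and in particular probability at most $\varepsilon^2$.

*Cost.* On $E$ we may count events along the reference path. Proposition 3.3 applied to $\pi^M$, together with (2.5), gives

$$\sum_{j\text{ stiff}}\mathbb E_{\hat\pi}b_j(z_j)\le2n_*+Cd.$$

The soft terms have $\sum_j b_j^\circ\le CdR$, by Lemma B.2. Stop counting at the first violation of the bounds that define $\mathcal G$. Until that time, the argument of Lemma C.3 identifies $b_j^\circ$ with $b_j$ at the last grid time. The compensation formula then gives

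$$\mathbb E[\text{number of proposals};\,\mathcal G]\le CRT(n_*+dR).$$

Add the inspections counted in Lemma C.3 and the $T$ expected refreshments. Since $T=O(N\Lambda^2)$, $K=O(k\Lambda)$, $R=O(\Lambda)$ and $\log(1/h)=O(\Lambda)$, the total is at most $\bar N$. ∎

### C.4. Proof of Theorem 4.1

Stop after $2\bar N/\varepsilon$ events and, if the run is unfinished, return arbitrary points. By Proposition C.1 and Markov's inequality, the output differs from $(Y_i)$ with probability at most $\varepsilon^2+\varepsilon/2\le\varepsilon$. The expected number of events is at most $\bar N+2\varepsilon\bar N$. The set-up consists of computing $\ell$, the cells and the sampling table, at the stated cost. ∎

## Appendix D. Initialisation and the marginal likelihood

Let $\pi_\beta\propto e^{-\beta U}$ on the box, with normalising constant $Z(\beta)$. Put

$$\lambda=C\log(nkG/\varepsilon),\qquad\alpha=\frac1{200\lambda\sqrt d},$$

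with $C$ large. Define $\beta_0=0$, $\beta_1=1/(100G)$ and $\beta_{i+1}=\min\{1,(1+\alpha)\beta_i\}$. Then $\beta_m=1$ for some $m=\widetilde O(\sqrt d)$. Write $\pi_i=\pi_{\beta_i}$.

### D.1. Technical lemmas

**Lemma D.1.** *For $i<m$, we have $\chi^2(\pi_{i+1}\|\pi_i)\le10^{-3}$, and hence $\mathrm{TV}(\pi_i,\pi_{i+1})\le1/30$. Moreover, $\pi_i$ is within total variation $2^{1-\lambda}$ of a law that is warm for $\pi_{i+1}$.*

*Proof.* Let $f=d\pi_{i+1}/d\pi_i$. If $i=0$, then $|\log f|\le1/100$ and both claims follow.

Otherwise write $\beta=\beta_i$ and $\beta_{i+1}=(1+\alpha')\beta$, where $\alpha'\le\alpha$. The negative log-density of a log-concave law on $\mathbb R^d$ has variance at most $d$ [13]. Thus $0\le(\log Z)''\le4d/\beta^2$ on $[\beta/2,\infty)$. For $|q|\le\lambda$, Taylor's theorem gives

$$\begin{aligned}\log\mathbb E_{\pi_i}f^q&=\log Z(\beta+q\alpha'\beta)-q\log Z(\beta+\alpha'\beta)+(q-1)\log Z(\beta)\\&\le2d\alpha^2(q^2+|q|)\le10^{-4}.\end{aligned}$$

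The case $q=2$ proves the first claim. The case $q=-\lambda$ gives $\pi_i(f<1/2)\le2^{1-\lambda}$. Conditioning $\pi_i$ on $\{f\ge1/2\}$ produces the required warm law. ∎

**Lemma D.2.** *Let $N=\lceil C_1d\lambda^3\rceil$. Suppose $Y_1,\dots,Y_N$ have a common log-concave law $\omega$, and the maximal correlation between their past and future is at most $\rho=e^{-C_2\lambda^2}$. For suitable universal $C_1,C_2$, whitening by the empirical mean and covariance makes $\omega$ nearly isotropic with probability at least $1-e^{-\lambda}$.*

*Proof.* By affine equivariance, assume that $\omega$ is isotropic. Let

$$\xi_i=(1,Y_i)\,\mathbf 1\{|Y_i|\le C\lambda\sqrt d\}.$$

We have $\omega(|x|>y\sqrt d)\le e^{1-y}$ [21, Lemma 5.17]. Thus some point is truncated with probability at most $e^{-2\lambda}$. Since one-dimensional marginals have bounded fourth moments, also $\|\mathbb E\xi_i\xi_i^{\mathsf T}-I\|\le1/200$.

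Put $A_i=\xi_i\xi_i^{\mathsf T}-\mathbb E\xi_i\xi_i^{\mathsf T}$. Both $\|A_i\|$ and $\|\mathbb EA_i^2\|$ are at most $H=Cd\lambda^2$. Let $q$ be an even integer in $[\lambda,\lambda+2]$. If the $Y_i$ were independent, the matrix Bernstein inequality [28] would give

$$\mathbb P\Big(\Big\|\sum_iA_i\Big\|\ge y\Big)\le2(d+1)\exp\Big(-\frac{y^2}{2NH+2Hy/3}\Big).$$

Since $q\ge\log(d+1)$, integration would give

$$\Big(\mathbb E\operatorname{tr}\Big(\sum_iA_i\Big)^q\Big)^{1/q}\le C\big(\sqrt{qNH}+qH\big)\le N/2000.$$

For the actual sequence, expand the trace into $(N(d+1))^q$ products of $q$ matrix entries. Group the factors of each product by time and separate one time at a time. The correlation bound shows that its expectation is within $q\rho H^q$ of the independent value. The total difference is at most $q\rho(N(d+1)H)^q\le1$.

By Markov's inequality, $\|\sum_iA_i\|\le N/200$ with probability at least $1-2\cdot10^{-q}$. If in addition no point is truncated, the empirical second moment matrix of $(1,Y_i)$ is within $1/100$ of $I$. This implies the claim. ∎

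### D.2. Proof of Theorem 4.2

We construct affine maps $\Phi_i$ that make $\pi_i$ nearly isotropic. The map $\Phi_0$ is explicit, because $\pi_0$ is uniform on the box. By Lemma D.1, $\pi_i$ is rounded in the coordinates given by $\Phi_{i-1}$.

Given $\Phi_0,\dots,\Phi_{i-1}$, define an *ascent to level $i$* as follows. Draw a point from $\pi_0$. For $l=1,\dots,i$, run Algorithm 1 for $\pi_l$ in the coordinates $\Phi_{l-1}$, starting from the previous output. Take one sample at each level below $i$, and as many as required at level $i$. Every call has accuracy parameter $e^{-C_2\lambda^2}$, and every ascent uses fresh randomness.

Condition on the maps already constructed and suppose that they are valid. By Proposition C.1 and induction, the output at level $l$ can be coupled with a draw from $\pi_l$. By Lemma D.1, this draw can be coupled with a warm start for level $l+1$. Each level adds at most $2^{2-\lambda}$ to the failure probability. Compute $\Phi_i$ from an ascent with $N$ samples at level $i$, as in Lemma D.2. Finally, put $A=\Phi_m$ and obtain $X_0$ from one further ascent.

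The total failure probability is $O(m^22^{-\lambda})\le\varepsilon^2$. Restricted to the event that all these steps succeed, the expected cost of constructing one map is $\widetilde O((m+N)knd)$. This includes the $O(nd^2)$ operations needed to transform the covariates. Summing over levels gives $\widetilde O(knd^{5/2})$. A single cap on the total work, as in Section C.4, makes this an unconditional expected cost with error at most $\varepsilon$. This proves (i).

For (ii), use an independent ascent for each $i<m$ to obtain $N'=\lceil Cm/\varepsilon^2\rceil$ samples at level $i$, drawing directly when $i=0$. Average $e^{-(\beta_{i+1}-\beta_i)U}$ over these samples. Conditionally on valid maps, the corresponding averages over the coupled sequences $(Y_l)$ are independent and unbiased for $Z(\beta_{i+1})/Z(\beta_i)$. By Lemma D.1 and the correlation bound, each has relative variance at most $2/N'$.

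Their product, multiplied by the volume of the box, is therefore unbiased for $Z(1)$. Its relative variance is at most $e^{2m/N'}-1\le\varepsilon^2/10$. By Chebyshev's inequality, the relative error exceeds $\varepsilon$ with probability at most $1/10$. The couplings and the cap add at most $\varepsilon\le1/10$ to the failure probability. The additional cost is $\widetilde O(m(m+N')knd)=\widetilde O(knd^2\varepsilon^{-2})$. ∎
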